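\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\half}{\tfrac12}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\dist}{dist}

\title{Limits of multiscale methods for smooth convex optimization:\\ lower bounds and optimal cost}
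\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale methods minimize a functional on a fine grid with the help of cheaper problems on coarse grids. This paper determines what that help is worth in the worst case. The functional is smooth and convex on $L^2([0,1]^d)$, has a bounded Lipschitz minimizer, and is discretized by restriction. Only its evaluations are charged. We construct functionals that agree near every coarse function but have distant minimizers. In one dimension, with the minimizer on a grid of $I$ points, reducing the objective gap to a small constant times $I^{-2}$ takes order $\sqrt I$ fine evaluations, even for a randomized method that knows all coarser problems in advance. The same order suffices without any coarse evaluation. More generally, suppose that an evaluation with $I$ unknowns costs $I^p$, $p\ge1$, and that the condition number is at most $\kappa\in[40,\infty]$. The least cost of a sufficiently small gap $\epsilon$ then has order $I^p\min\{\sqrt\kappa,I^{1/(d+1)}\}$, where $I$ is proportional to $\epsilon^{-d/2}$. When the first term is the smaller, one coarse-to-fine pass with an accelerated inner solver is optimal. Otherwise a single-scale method is optimal. The lower bound also covers V-cycles, higher derivatives, other bases, and adaptively refined dyadic grids.
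\end{abstract}

\noindent\textbf{Key words.} multigrid methods, convex optimization, oracle complexity, lower bounds

\noindent\textbf{AMS subject classifications.} 65K10, 65Y20, 90C25, 90C60

\section{Introduction}

An optimization problem over functions,
\begin{equation}\label{eq-P}
\min_f\{\cL(f)\mid f\in L^2([0,1]^d)\},\tag{P}
\end{equation}
is usually solved through finite-dimensional problems such as
\begin{equation}\label{eq-Pj}
\min_f\{\cL(f)\mid f\in V_j\}.\tag{$\mathrm P_j$}
\end{equation}
Here $V_j$ is the space of continuous piecewise multilinear functions on the grid with spacing $2^{-j}$, which has $I_j=(2^j+1)^d$ points. Evaluations become more expensive as $j$ grows, so one would like to do most of the work on coarse grids.

Richardson, Marusenko, and Friedlander~\cite{RMF} analyze a method that passes once from the coarsest grid to the finest and starts each solve from the previous result. For $d=1$, Lipschitz solutions, and updates of cost $\Theta(I^p)$, they give conditions under which it has both a lower cost and a smaller error bound than iteration on the finest grid. They propose adaptive iteration counts, adaptive grids, second-order solvers, and other bases as ways to go further. Their comparison concerns particular algorithms. It also identifies the minimizer at every scale with the samples of the continuous minimizer, a property that consistent discretizations such as \eqref{eq-Pj} do not have in general.

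This paper finds the order of the least worst-case cost over all algorithms, without that identification. The main step is to show that a smooth convex functional can be hard to minimize in directions that a coarse grid represents exactly, while the coarse problem reveals nothing about those directions. For $d=1$, the consequence is simple to state. Suppose that $\cL$ is convex with a $\beta$-Lipschitz gradient, and that its minimizer is $L$-Lipschitz and bounded by $L$. If the problem with grid spacing $h$ is known completely, the best objective gap that $k$ finer evaluations can guarantee has order
\begin{equation}\label{eq-headline}
\beta L^2\min\{h^2,\;k^{-4}\}.
\end{equation}
The first term is attained with no fine evaluations and the second with no coarse ones. Combining the two kinds of evaluation gains at most a constant factor.

\subsection{Contributions}

All results concern smooth convex functionals with a bounded Lipschitz minimizer and condition number at most $\kappa$ (Definition~\ref{def-class}).

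\begin{itemize}
\item \emph{Lower bound with free coarse problems} (Section~\ref{sec-lower}). Make evaluations free on any union of at most $e^N$ subspaces of dimension at most $N$. For $k$ up to a constant times $\sqrt\kappa$, every randomized algorithm with $k$ further evaluations has a worst-case gap of order at least $\beta L^2\min\{N^{-2/d},k^{-2-2/d}\}$ (Theorem~\ref{thm-lower}).

\item \emph{Methods that attain the bound} (Section~\ref{sec-upper}). The greedy method of~\cite{RMF}, run with $O(\sqrt\kappa)$ accelerated steps per scale, reaches a gap $O(\beta L^2I^{-2/d})$ on a grid of $I$ points. A single-scale cutting-plane method does so with $O(I^{1/(d+1)})$ evaluations and needs no strong convexity.

\item \emph{Optimal cost} (Section~\ref{sec-cost}). Let an evaluation with $I$ unknowns cost $I^p$, $p\ge1$. For $\kappa\ge40$ and small $\epsilon$, the least cost of a gap $\epsilon$ has order $I_\epsilon^p\min\{\sqrt\kappa,I_\epsilon^{1/(d+1)}\}$, where $I_\epsilon=(\beta L^2/\epsilon)^{d/2}$ (Theorem~\ref{thm-cost}). For finite $\kappa\ge40$, the least cost of a distance $\eta$ to the minimizer has order $\sqrt\kappa\,(\sqrt\kappa L/\eta)^{dp}$ once $\eta$ is below a constant times $L\kappa^{-1/(2d)}$ (Corollary~\ref{cor-distance}).
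\end{itemize}

\begin{remark}[Scope]
The bounds are worst-case statements for unconstrained problems, and the hard functionals depend on the target accuracy. Computation between evaluations is free. This strengthens the lower bound, but it means that the single-scale method, which computes centroids, is optimal only in its evaluations. An evaluation is priced by the number of unknowns in the point where it is made. The lower bound therefore does not apply when special structure lets one evaluate the functional at fine points for a coarse price.
\end{remark}

\subsection{Related work}

The coarse-to-fine pass is the cascadic multigrid method of Bornemann and Deuflhard~\cite{BD}. Whether one pass is enough depends on the problem. Bornemann and Krause~\cite{BK} show that it is not optimal in the $L^2$ norm for elliptic equations with linear elements, whereas Chow and Tsitsiklis~\cite{CT} prove optimality results for it in stochastic control. Methods that return to coarse grids include MG/OPT~\cite{Nash} and recursive trust-region methods~\cite{GST}. Their coarse models are built from a coarse objective and derivatives at fine iterates, so our lower bound applies when they are run on the problems \eqref{eq-Pj}.

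A second group of papers prices the accuracy of an oracle. Weissmann, Wilson, and Zech~\cite{WWZ} and Ardestani-Jaafari, Hare, and Huang~\cite{AHH} optimize the allocation of iterations to levels for a given solver. The closest lower bound for arbitrary algorithms is due to Paing and Jacot~\cite{PJ}. It equals the price of \emph{one} sufficiently accurate gradient, and they attain it for convex problems when accuracy is expensive enough. Their cheap gradients are inexact but available at every point. Ours are exact but available only at coarse points, and we show that a polynomially large number of expensive evaluations is then necessary for every cost exponent $p$.

Third, we use ideas from single-level oracle complexity~\cite{NY}. Guzm\'an and Nemirovski~\cite{GN} obtain lower bounds from smoothed maxima, and Braun, Guzm\'an, and Pokutta~\cite{BGP} treat randomized algorithms by hiding signs. Obozov and Gasnikov~\cite{OG} add random offsets so that smoothing exposes few signs at once, and they screen hidden terms behind known ones. Lemma~\ref{lem-signs} is a one-stage variant of their disclosure bound, which we prove for completeness. These results count every query, and so say nothing once a subspace containing the hard instance is free. Our new ingredient is Lemma~\ref{lem-mask}. It conceals the hard instance outside a thin neighbourhood of an affine subspace, and changes the smoothness constant only by a constant factor.

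Finally, the single-scale method combines the centre-of-gravity method with a step that yields either descent or a deep cut. Such steps are used by Mart\'inez-Rubio, Bullins, Guzm\'an, and Molina~\cite{MBGM} and in~\cite{OG}. Rates faster than $k^{-2}$ on $\ell_p$ balls appear in~\cite{MBGM,Log}. We adapt the step to Lipschitz functions to show that the lower bound is sharp.

\section{The multiscale oracle model}\label{sec-model}

This section fixes the problem class, explains why quadratic examples cannot give \eqref{eq-headline}, and defines the admissible algorithms. We write $\cH=L^2([0,1]^d)$, and $\norm\cdot$ is the norm of $\cH$ or the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $d$, and in statements about cost also on $p$. The relation $\asymp$ means equality up to such constants.

\subsection{Problems and grids}

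\begin{definition}[Problem Class]\label{def-class}
Let $B_L$ be the set of $L$-Lipschitz functions $f$ on $[0,1]^d$ with $\norm f_\infty\le L$. For $\beta,L>0$ and $0\le\mu\le\beta$, the class $\cF$ consists of the functionals $\cL:\cH\to\R$ such that $\nabla\cL$ is $\beta$-Lipschitz, $\cL-\frac\mu2\norm\cdot^2$ is convex, and $\cL$ has a minimizer $f^*\in B_L$. We put $\cL^*=\cL(f^*)$ and $\kappa=\beta/\mu$, with $\kappa=\infty$ if $\mu=0$.
\end{definition}

The inclusion $V_{j-1}\subset V_j$ corresponds to midpoint interpolation of grid values. Scale $s$ out of $S$ in~\cite{RMF} is our level $j=S-s+1$. Let $\Pi_jf\in V_j$ interpolate $f$ at the grid points. On each cell, its values are convex combinations of values of $f$, and its partial derivatives are convex combinations of difference quotients. Hence
\begin{equation}\label{eq-interp}
\norm{f-\Pi_jf}\le\sqrt d\,L2^{-j}\quad\text{and}\quad \Pi_jf\in B_{\sqrt dL}\qquad\text{for }f\in B_L.
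\end{equation}
Since $\nabla\cL(f^*)=0$, the discretized problems are consistent with \eqref{eq-P}:
\begin{equation}\label{eq-consistent}
\cL(\Pi_jf^*)-\cL^*\le\delta_j:=\half d\beta L^24^{-j}.
\end{equation}

We use the following bound for Nesterov's accelerated method~\cite{Nes}, in the form of~\cite[Theorem 4.4]{BT}. If $F$ is convex on a Euclidean space, with a $\beta$-Lipschitz gradient and a minimizer $x^*$, then $K$ gradient evaluations starting from $x^0$ give
\begin{equation}\label{eq-nesterov}
F(x^K)-F(x^*)\le 2\beta\norm{x^0-x^*}^2/K^2.
\end{equation}

\subsection{Motivating example}\label{sec-example}

Suppose that $\cL\in\cF$ is quadratic, that $f^*\in V_J$, and that the restriction of $\cL$ to $V_{J-1}$ is known. The coarse variables can then be eliminated, as in deflation~\cite{Nic}. For $w\in V_J$ orthogonal to $V_{J-1}$, put
\[
F(w)=\min_{v\in V_{J-1}}\cL(v+w).
\]
This is a convex quadratic with a $\beta$-Lipschitz gradient. One fine gradient at $w$ and the known coarse Hessian determine an optimal $v$. A second fine gradient gives $\nabla F(w)$. By \eqref{eq-interp}, $F$ has a minimizer of norm at most $CL2^{-J}$, so $K$ accelerated steps leave a gap of at most $C\beta L^24^{-J}/K^2$.

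For quadratics, then, a number of fine evaluations independent of $J$ reaches any fixed fraction of $\delta_J$. The elimination works because the Hessian is the same at coarse and fine points. A proof of \eqref{eq-headline} must use functionals that behave differently at the two.

\subsection{Algorithms and discretizations}

\begin{definition}[Local Oracle]
An oracle is \emph{local} if it gives the same reply at $f$ for any two functionals that coincide on a neighbourhood of $f$.
\end{definition}

An algorithm knows $\beta$, $\mu$, and $L$. It chooses queries in $\cH$ as measurable functions of a random seed and the earlier replies, stops almost surely, and returns some $\hat f\in\cH$. The lower bounds hold for every local oracle, including one that returns all derivatives that exist. The upper bounds use only values and gradients of the restrictions $\cL|_{V_j}$, with gradients taken in the $L^2$ inner product.

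\begin{definition}[Size of a Discretization]
Let $N\ge1$ be an integer. A set $\cA\subset\cH$ has \emph{size} $N$ if it is contained in a union of at most $e^N$ linear subspaces, each of dimension at most $N$.
\end{definition}

The space $V_j$ has size $I_j$, and the span of any $N$ splines, wavelets, or polynomials has size $N$. Unions allow for adaptivity. A dyadic partition with at most $I$ cells is a tree with fewer than $2I$ nodes, and one bit per node describes it. There are at most $4^I$ such partitions. The piecewise polynomials of a fixed degree on all of them together therefore form a set of size $O(I)$.

\section{A lower bound with free coarse problems}\label{sec-lower}

The construction has three steps. We first hide $n$ signs in a smooth convex function on $\R^n$ (Section~\ref{sec-signs}). We then add a variable $r$, and cover the function by a known one wherever $r$ is not small (Section~\ref{sec-mask}). Last, we place the uncovered region near a Lipschitz function that no coarse function approaches (Section~\ref{sec-embed}).

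\subsection{Hiding signs in a smooth maximum}\label{sec-signs}

For $y\in\R^m$, define
\[
\smax(y)=\max\Big\{\ip\lambda y+\half(1-\norm\lambda^2)\ \Big|\ \lambda\ge0,\ \textstyle\sum_i\lambda_i=1\Big\}.
\]
This function is convex and nondecreasing in each entry, and
\begin{equation}\label{eq-smax}
\max_iy_i\le\smax(y)\le\max_iy_i+\half.
\end{equation}
Its gradient is the maximizer $\lambda$, which is the projection of $y$ onto the simplex and is thus $1$-Lipschitz in $y$. The projection has the form $\lambda_i=\max\{y_i-t,0\}$ with $t\ge\max_iy_i-1$. Consequently,
\begin{equation}\label{eq-delete}
\text{entries }y_l\le\max_iy_i-1\text{ can be deleted without changing }\smax(y).
\end{equation}

Fix an integer $n\ge1$ and put $a=4n$. The hidden parameter $\theta$ consists of $n$ pairs $\theta_i=(\sigma_i,e_i)\in\{\pm1\}\times\{1,\dots,n\}$. For $u\in\R^n$, let
\begin{align*}
G_\theta(u)&=\smax(-a,\ \sigma_1u_1-e_1,\ \dots,\ \sigma_nu_n-e_n),\\
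\Lambda_\theta(u)&=\big\{(i,\sigma_i,e_i)\ \big|\ \sigma_iu_i-e_i>\max_l(\sigma_lu_l-e_l)-2\big\}.
\end{align*}
To make $G_\theta(u)<-n$, one needs $\sigma_iu_i<0$ for every $i$. The list $\Lambda_\theta(u)$ contains everything that a query at $u$ can expose.

\begin{lemma}[Hidden Signs]\label{lem-signs}
The list $\Lambda_\theta(u)$ determines $G_\theta$ on a neighbourhood of $u$. Let $\theta$ be uniformly distributed. Suppose that a randomized procedure observes $\Lambda_\theta$ at adaptively chosen points, at most $n/200$ of them in expectation, and returns $\hat u\in\R^n$. Then the number $X$ of indices with $\sigma_i\hat u_i\ge0$ satisfies $\E X\ge n/4$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app-signs}.
\end{proof}

\subsection{Masking the hard function}\label{sec-mask}

Let $r$ range over a Hilbert space. Define
\begin{align}
H(u)&=\smax(u_1,-u_1,\dots,u_n,-u_n),\notag\\
M(u,r)&=H(u)+\sqrt{a^2+a\norm r^2}-4a,\notag\\
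\Phi_\theta(u,r)&=\max_{0\le\lambda\le1}\Big\{(1-\lambda)G_\theta(u)+\lambda M(u,r)-\frac a2\lambda^2\Big\}+\frac{\norm u^2+\norm r^2}{16n^2}.\label{eq-Phi}
\end{align}
The \emph{mask} $M$ does not depend on $\theta$. It lies below $G_\theta$ when $r=0$ and $\norm u_\infty\le a$, and it rises above every $G_\theta$ as $\norm r$ grows.

\begin{lemma}[Masking]\label{lem-mask}
For every $\theta$, the following hold.
\begin{enumerate}
\item[(i)] $\Phi_\theta$ is $1/(8n^2)$-strongly convex and has a $5$-Lipschitz gradient.
\item[(ii)] Where $\norm r^2>96n$, the maximum in \eqref{eq-Phi} equals $M-a/2$. There $\Phi_\theta$ does not depend on $\theta$.
\item[(iii)] The minimizer of $\Phi_\theta$ is a point $(u^*,0)$ with $-4n\le\sigma_iu_i^*\le-2n$ for all $i$.
\item[(iv)] If $\sigma_iu_i\ge0$ for some $i$, then $\Phi_\theta(u,r)-\min\Phi_\theta\ge2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
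See Appendix~\ref{app-mask}.
\end{proof}

The unknown part $u^*$ of the minimizer has norm at least $2n^{3/2}$, yet a displacement of $10\sqrt n$ in $r$ conceals it completely. This ratio of order $n$ is what makes the lower bound sharp. It comes from using two smoothing widths. The maximum in $G_\theta$ is smoothed over a range of values of width $1$, so that a query exposes few signs. The maximum in \eqref{eq-Phi} is smoothed over width $a$, which lets the mask rise with slope $\sqrt a$ at bounded curvature.

\subsection{Embedding among Lipschitz functions}\label{sec-embed}

For an integer $m\ge1$, let $q$ be the least power of two with $q^d\ge m$, so that $q<2m^{1/d}$. Choose $m$ cells of the grid with spacing $1/q$. On each, take the tensor-product hat function that peaks at the centre, and normalize it in $\cH$. We call these functions $\varphi_1,\dots,\varphi_m$ a \emph{system of $m$ bumps}. They are orthonormal and belong to $V_j$ when $2^j\ge2q$. Each has height $(3q)^{d/2}$ and a gradient of norm at most $2q\sqrt d\,(3q)^{d/2}$. Their supports do not overlap, so with $A=4\sqrt d\,6^{d/2}$,
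\begin{equation}\label{eq-bumps}
\sum_{i=1}^m u_i\varphi_i\in B_{L'}\qquad\text{for }L'=Am^{1/2+1/d}\norm u_\infty.
\end{equation}

The next lemma is a lower bound of the kind known for nonlinear widths~\cite{Tem}.

\begin{lemma}[Distant Lipschitz Function]\label{lem-far}
Let $\cA$ have size $N$, and let $E\subset\cH$ be a subspace of dimension $n$. There are $f_0\in B_{L/2}$ and $\rho\ge cL(N+n)^{-1/d}$ such that
\[
\dist(f-f_0,E)\ge\rho\qquad\text{for all }f\in\cA.
\]
If $\cA=V_{J-1}$, $N=I_{J-1}$, and $E\subset V_{J-1}$, then $f_0$ can be chosen in $V_J$ and orthogonal to $V_{J-1}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app-far}.
\end{proof}

\begin{theorem}[Lower Bound with Free Coarse Problems]\label{thm-lower}
Let $\cA$ have size $N$, let $n\ge1$ be an integer with $\kappa\ge40n^2$, and put
\[
\omega=\min\{N^{-1/d},\ n^{-1-1/d}\}.
\]
There is a finite family of strongly convex functionals in $\cF$, all equal on an open set containing $\cA$, with the following property. If $\cL$ is drawn uniformly from the family, every algorithm that makes at most $n/200$ queries outside $\cA$ in expectation satisfies
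\begin{equation}\label{eq-lower}
\E\big[\cL(\hat f)-\cL^*\big]\ge c\beta L^2\omega^2
\qquad\text{and}\qquad
\E\norm{\hat f-f^*}\ge cLn\omega.
\end{equation}
If $\cA=V_{J-1}$, $N=I_{J-1}$, and $n\le2^{(J-2)d}$, the family can be chosen so that $f^*\in V_J$ and every problem \eqref{eq-Pj} with $j<J$ has the minimizer $0$.
\end{theorem}

\begin{proof}
Let $E$ be the span of a system of $n$ bumps, and take $f_0$ and $\rho$ from Lemma~\ref{lem-far}. Put
\[
\alpha=\min\Big\{\frac{\rho}{10\sqrt n},\ \frac{L}{8An^{3/2+1/d}}\Big\}.
\]
Since $(N+n)^{-1/d}\ge\omega/2$, we have $\alpha\sqrt n\ge cL\omega$. Each $f\in\cH$ can be written uniquely as $f=f_0+\alpha(\sum_iu_i\varphi_i+r)$ with $r\perp E$. Define
\[
\cL_\theta(f)=\tfrac15\beta\alpha^2\,\Phi_\theta(u,r).
\]

\emph{Membership in $\cF$.} By Lemma~\ref{lem-mask}(i), the gradient of $\cL_\theta$ is $\beta$-Lipschitz, and $\cL_\theta$ is strongly convex with constant $\beta/(40n^2)\ge\mu$. By part (iii), its minimizer is $f^*=f_0+\alpha\sum_iu_i^*\varphi_i$ with $\norm{u^*}_\infty\le4n$. The second term lies in $B_{L/2}$ by \eqref{eq-bumps} and the choice of $\alpha$. Hence $f^*\in B_L$.

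\emph{Information.} For $f\in\cA$ we have $\norm r\ge\rho/\alpha\ge10\sqrt n$. By part (ii), all the $\cL_\theta$ coincide on an open set containing $\cA$, so replies on $\cA$ do not depend on $\theta$. At any other point, the list $\Lambda_\theta(u)$ determines $\cL_\theta$ nearby and therefore determines the reply. The algorithm can thus be run with one observation of $\Lambda_\theta$ for each query outside $\cA$. Lemma~\ref{lem-signs}, applied to the coordinates $\hat u$ of $\hat f$, gives $\E X\ge n/4$.

\emph{Errors.} Because $X\le n$, we have $\Prob(X\ge1)\ge1/4$ and $\E\sqrt X\ge\E X/\sqrt n\ge\sqrt n/4$. Part (iv) now gives
\[
\E\big[\cL(\hat f)-\cL^*\big]\ge\tfrac14\cdot\tfrac15\beta\alpha^2\cdot2n\ge c\beta L^2\omega^2.
\]
By part (iii), each index counted by $X$ has $|\hat u_i-u_i^*|\ge2n$. Hence
\[
\E\norm{\hat f-f^*}\ge2n\alpha\,\E\sqrt X\ge cLn\omega.
\]

\emph{Dyadic grids.} If $n\le2^{(J-2)d}$, then $E\subset V_{J-1}$, and we take $f_0\in V_J$ orthogonal to $V_{J-1}$. Then $f^*\in V_J$. For $f\in V_{J-1}$ we have $\alpha u_i=\ip f{\varphi_i}$ and $\alpha^2\norm r^2=\dist(f,E)^2+\norm{f_0}^2$. The function $H$ is even and convex, so every term of the expression given by part (ii) is smallest at $f=0$.
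\end{proof}

For example, let $d=1$, $\mu=0$, $J\ge4$, and $n=\lfloor\sqrt{I_J}\rfloor$. The problem on every grid then has a minimizer in $B_L$, and the hidden signs are the coefficients of bumps on a grid with only $O(\sqrt{I_J})$ points. Even so, a gap below $c\beta L^2I_J^{-2}$ requires order $\sqrt{I_J}$ evaluations outside $V_{J-1}$.

\section{Methods that attain the bound}\label{sec-upper}

Two methods match Theorem~\ref{thm-lower}. The first uses strong convexity and all the grids. The second uses the Lipschitz bound on the minimizer and evaluates only the finest problem.

\subsection{Greedy multiscale}

We run the greedy method of~\cite{RMF} with an accelerated inner solver. Start from $x_{-1}=0$. For $j=0,\dots,J$, let $x_j$ be the result of $K$ steps of Nesterov's method on \eqref{eq-Pj}, started at $x_{j-1}$. The usual nested-iteration argument applies to objective values, and needs no assumption on the discrete minimizers.

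\begin{proposition}[Greedy Multiscale Gap]\label{prop-greedy}
If $\cL\in\cF$, $\kappa<\infty$, and $K=\lceil6\sqrt\kappa\rceil$, then $\cL(x_J)-\cL^*\le2\delta_J$.
\end{proposition}

\begin{proof}
Let $m_j$ be the optimal value of \eqref{eq-Pj}, so that $\cL^*\le m_j\le\cL^*+\delta_j$ by \eqref{eq-consistent}. Strong convexity and \eqref{eq-nesterov} give
\[
\cL(x_j)-m_j\le\frac{4\kappa}{K^2}\big(\cL(x_{j-1})-m_j\big)\le\tfrac18\big(\cL(x_{j-1})-\cL^*\big).
\]
Initially $\cL(0)-\cL^*\le\beta L^2/2\le8\delta_0$. If $\cL(x_{j-1})-\cL^*\le8\delta_j$, then $\cL(x_j)-\cL^*\le2\delta_j=8\delta_{j+1}$. The claim follows by induction.
\end{proof}

\subsection{A single-scale method}

The method maintains a guess $z$ for the minimizer. Each step either lowers the objective or separates $z$ from $\Pi_Jf^*$ by a definite margin. The following lemma limits the number of separations, uniformly in the grid.

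\begin{lemma}[Number of Deep Cuts]\label{lem-cuts}
Given $J\ge0$ and $\gamma>0$, there is a rule that chooses $z_t\in V_J$ from previously supplied unit vectors $v_1,\dots,v_{t-1}\in V_J$ and has the following property. If some $w\in V_J\cap B_{\sqrt dL}$ satisfies $\ip{v_t}{z_t-w}\ge\gamma$ for $t=1,\dots,T$, then
\[
T\le C(1+L/\gamma)^{2d/(d+2)}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app-cuts}.
\end{proof}

\begin{theorem}[Single-scale Gap]\label{thm-single}
For all $J\ge0$ and $k\ge1$, there is a deterministic algorithm that evaluates $\cL|_{V_J}$ and its gradient at most $k$ times and returns $x\in V_J$ with
\[
\cL(x)-\cL(\Pi_Jf^*)\le C\beta L^2k^{-2-2/d}\qquad\text{for every }\cL\in\cF.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app-single}.
\end{proof}

\section{Cost comparison among all methods}\label{sec-cost}

We first count only the evaluations beyond a given grid. The case $d=1$, $\mu=0$ of the next result is \eqref{eq-headline}.

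\begin{corollary}[Value of Free Coarse Grids]\label{cor-free}
Let $j\ge0$ and $k\ge1$ be integers, and let $\kappa\ge40(200k)^2$. Over all algorithms that make at most $k$ queries outside $V_j$,
\[
\inf\ \sup_{\cL\in\cF}\ \E\big[\cL(\hat f)-\cL^*\big]\asymp\beta L^2\min\{4^{-j},\ k^{-2-2/d}\}.
\]
\end{corollary}

\begin{proof}
For the lower bound, use Theorem~\ref{thm-lower} with $\cA=V_j$, $N=I_j$, and $n=200k$. For the upper bound, combine Theorem~\ref{thm-single} with \eqref{eq-consistent}. Running the method on $V_j$ with sufficiently many free queries gives the first term. Running it with $k$ queries on a sufficiently fine grid gives the second.
\end{proof}

\paragraph{Cost model.}
Fix $p\ge1$. As in~\cite{RMF}, we charge the methods of Section~\ref{sec-upper} the amount $I_j^p$ for each evaluation of \eqref{eq-Pj}. The lower bounds hold for any assignment of prices in $[0,\infty]$ to the points of $\cH$ such that
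\begin{equation}\label{eq-price}
\{f\mid\text{a query at }f\text{ costs less than }N^p\}\text{ has size }N\text{ for every integer }N\ge1.
\end{equation}
Charging $I_j^p$ for the coarsest $V_j$ that contains $f$ satisfies \eqref{eq-price}. So does charging $I^p$ on the span of the first $I$ elements of any basis. Up to a constant factor, so does charging $I^p$ for a piecewise polynomial of fixed degree on $I$ adaptively chosen dyadic cells. The \emph{cost} of an algorithm is the supremum over $\cF$ of its expected total charge.

\begin{theorem}[Optimal Cost]\label{thm-cost}
Let $40\le\kappa\le\infty$ and $0<\epsilon\le c\beta L^2$, with $c$ sufficiently small, and put $I_\epsilon=(\beta L^2/\epsilon)^{d/2}$. The least cost of guaranteeing $\E[\cL(\hat f)-\cL^*]\le\epsilon$ on $\cF$ is
\[
\asymp\ I_\epsilon^{\,p}\,\min\big\{\sqrt\kappa,\ I_\epsilon^{1/(d+1)}\big\}.
\]
The lower bound holds for all prices satisfying \eqref{eq-price}. On dyadic grids, it is attained by greedy multiscale if $\kappa\le I_\epsilon^{2/(d+1)}$, and by the single-scale method otherwise.
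\end{theorem}

\begin{proof}
Let $N=\lfloor c_1I_\epsilon\rfloor$ for a constant $c_1$ to be chosen, and let
\[
n=\big\lfloor\min\{\sqrt{\kappa/40},\ N^{1/(d+1)}\}\big\rfloor.
\]
Once $c_1$ is fixed, the restriction on $\epsilon$ ensures $N\ge1$, and hence $n\ge1$. Apply Theorem~\ref{thm-lower} to the set in \eqref{eq-price}. Here $\omega=N^{-1/d}$, so the first bound in \eqref{eq-lower} is at least $c\,c_1^{-2/d}\epsilon$. Choose $c_1$ so that this exceeds $\epsilon$. On some member of the family, a successful algorithm must then make more than $n/200$ queries of price at least $N^p$ in expectation. This proves the lower bound.

Now let $J\ge0$ be the least integer with $2\delta_J\le\epsilon$, so that $I_J\le CI_\epsilon$. If $\kappa<\infty$, Proposition~\ref{prop-greedy} reaches the target at cost $K\sum_{j\le J}I_j^p\le C\sqrt\kappa\,I_\epsilon^p$. For any $\kappa$, Theorem~\ref{thm-single} and \eqref{eq-consistent} reach it with $CI_\epsilon^{1/(d+1)}$ evaluations on $V_J$.
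\end{proof}

For instance, when $d=p=1$ and $\mu=0$, the optimal cost has order $I_\epsilon^{3/2}$. No multilevel method in this model has a worst-case cost proportional to the number of unknowns.

The analysis in~\cite{RMF} measures the distance to the minimizer. For that criterion the greedy method is optimal at every sufficiently high accuracy.

\begin{corollary}[Optimal Cost in Distance]\label{cor-distance}
Let $40\le\kappa<\infty$ and $0<\eta\le cL\kappa^{-1/(2d)}$, with $c$ sufficiently small. The least cost of guaranteeing $\E\norm{\hat f-f^*}\le\eta$ on $\cF$ is
\[
\asymp\ \sqrt\kappa\,\big(\sqrt\kappa\,L/\eta\big)^{dp}.
\]
The lower bound holds for all prices satisfying \eqref{eq-price}, and greedy multiscale attains it on dyadic grids.
\end{corollary}

\begin{proof}
Take $n=\lfloor\sqrt{\kappa/40}\rfloor$ and $N=\lfloor c_1(\sqrt\kappa L/\eta)^d\rfloor$. The second bound in \eqref{eq-lower} is $cL\min\{nN^{-1/d},n^{-1/d}\}$. Its first term exceeds $\eta$ if $c_1$ is small. The restriction on $\eta$ makes the second term exceed $\eta$ and ensures $N\ge1$. As before, the cost is at least $nN^p/200$. For the upper bound, run greedy multiscale to the gap $\epsilon=\mu\eta^2/2$ and use strong convexity.
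\end{proof}

Suppose that $d=1$ and that the discrete minimizers are samples of $f^*$. The greedy error bound of~\cite{RMF}, with an inner solver that contracts distances by $1/4$ in $O(\sqrt\kappa)$ evaluations, then gives the cost $O(\sqrt\kappa\,(L/\eta)^p)$. Corollary~\ref{cor-distance} shows that, without this assumption, every algorithm needs an additional factor of order $\kappa^{p/2}$.

\section{Conclusion}

We have determined the order of the worst-case evaluation cost for smooth convex functionals with bounded Lipschitz minimizers, for $\kappa\ge40$ and small target gaps. In one dimension, on a grid of $I$ points, a single accelerated pass through the scales is optimal when $\kappa\le I$. When $\kappa\ge I$, coarse evaluations improve on the best single-scale method by at most a constant factor. In this model, adaptive schedules, adaptive dyadic grids, higher derivatives, and other bases cannot lower the order.

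Two questions remain open. The first is whether the single-scale bound can be attained with arithmetic work proportional to the grid size at each step. The second concerns the gap between quadratics, for which coarse corrections are effective (Section~\ref{sec-example}), and the general class. A bound on the variation of the Hessian should interpolate between the two, and the optimal cost under such a bound is not determined here.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem-signs} (Hidden signs)}\label{app-signs}

Write $m(u)=\max_i(\sigma_iu_i-e_i)$, and let $\norm{u'-u}_\infty<1/2$. At $u'$, each entry $\sigma_iu_i'-e_i$ not listed in $\Lambda_\theta(u)$ is below $m(u)-3/2$, while some listed entry exceeds $m(u)-1/2$. By \eqref{eq-delete}, the list determines $G_\theta(u')$.

\emph{Simulation by probes.} Call a triple $(i,\sigma,e)$ a \emph{cell} of row $i$. Each row has $2n$ cells, of which exactly one, $(i,\sigma_i,e_i)$, is \emph{occupied}. A \emph{probe} asks whether a given cell is occupied. A cell is \emph{known} if it has been probed, or if the occupied cell of its row has been found.

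Given $u$, assign the height $\sigma u_i-e$ to each cell. We compute $\Lambda_\theta(u)$ in two stages.
\begin{enumerate}
\item Visit the cells in order of decreasing height, with a fixed rule for ties, and probe each one that is not known. Stop at the first occupied cell, whether or not it was already known. Its height is $m(u)$.
\item Probe the remaining unknown cells with heights in $(m(u)-2,m(u)]$.
\end{enumerate}
Conditional on the seed and all earlier probe results, the occupied cell of an unresolved row is uniform among its unprobed cells. Each probe therefore succeeds with conditional probability at least $1/(2n)$, and the first stage uses at most $2n$ probes in conditional expectation. The second stage probes at most two cells for each pair $(i,\sigma)$, hence at most $4n$ cells.

Let $R_i$ be the total number of probes in row $i$. Whether a further observation is made is decided by the seed and the earlier probe results. Summing the conditional expectations over the observations gives
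\[
\sum_i\E R_i\le6n\cdot\frac n{200}.
\]
By Markov's inequality,
\begin{equation}\label{eq-markov}
\sum_i\Prob(R_i>n/4)\le\frac{24n}{200}\le\frac n8.
\end{equation}

\emph{Rows with few probes.} Fix $i$, the seed, and all $\theta_l$ with $l\ne i$. Consider the run in which every probe in row $i$ is answered ``empty'', and interrupt it if it is about to exceed $n/4$ probes in that row. It probes a fixed set of at most $n/4$ cells of the row. If the occupied cell is outside this set, the true run agrees with this one. In that case the event $\{R_i\le n/4,\ \sigma_i\hat u_i<0\}$ requires that this run finish uninterrupted, and that $\sigma_i$ be opposite in sign to its fixed output $\hat u_i$. At most $n/4+n$ of the $2n$ values of $\theta_i$ thus produce the event, so its probability is at most $5/8$.

Together with \eqref{eq-markov}, this shows that the expected number of indices with $\sigma_i\hat u_i<0$ is at most $5n/8+n/8=3n/4$. Hence $\E X\ge n/4$. \qed

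\subsection{Proof of Lemma~\ref{lem-mask} (Masking)}\label{app-mask}

Write $G=G_\theta$, and let $\Psi$ be the maximum in \eqref{eq-Phi}. It is convex, being a maximum of convex functions, and $\Psi\ge G$. The maximizing $\lambda$ is $(M-G)/a$ clipped to $[0,1]$. The function $\Psi$ is differentiable, with
\[
\nabla\Psi=(1-\lambda)\nabla G+\lambda\nabla M.
\]

\emph{Part (i).} The gradients of $G$ and $H$ have norm at most $1$, and they are Lipschitz with constants $1$ and $2$ respectively. The function $r\mapsto(a^2+a\norm r^2)^{1/2}$ is convex. Its gradient has norm at most $\sqrt a$, and its Hessian has norm at most $1$. Therefore $\nabla M$ is $2$-Lipschitz, and
\[
\norm{\nabla M-\nabla G}^2\le4+a\le2a.
\]
It follows that $\lambda$ is Lipschitz with constant $\sqrt{2a}/a$. For any two points $z=(u,r)$ and $z'=(u',r')$,
\[
\norm{\nabla\Psi(z)-\nabla\Psi(z')}\le2\norm{z-z'}+|\lambda(z)-\lambda(z')|\sqrt{2a}\le4\norm{z-z'}.
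\]
The quadratic term in \eqref{eq-Phi} supplies the strong convexity and adds $1/(8n^2)<1$ to this constant.

\emph{Part (ii).} By \eqref{eq-smax} and $e_i\ge1$,
\[
G(u)\le\max\{-a,\norm u_\infty-1\}+\half\le\norm u_\infty\le H(u).
\]
If $\norm r^2>96n=24a$, the square root in $M$ exceeds $5a$. Then $M-G>a$, so $\lambda=1$ and $\Psi=M-a/2$.

\emph{Part (iii).} If $\norm u_\infty\le a$, then $M(u,0)\le a+\half-3a<-a\le G(u)$. Hence
\begin{equation}\label{eq-uncovered}
\Psi(u,0)=G(u)\qquad\text{whenever }\norm u_\infty\le a.
\end{equation}
For arbitrary $u$, let $\bar u$ be obtained by clipping each coordinate to $[-a,a]$. If $\sigma_iu_i<-a$, the corresponding entry of $G$ is at most $-a-1$ at both $u$ and $\bar u$, and \eqref{eq-delete} removes it at both points. Clipping does not increase any other entry. Thus
\[
\Psi(\bar u,0)=G(\bar u)\le G(u)\le\Psi(u,r).
\]
Replacing $(u,r)$ by $(\bar u,0)$ strictly decreases the quadratic term unless the two points are equal. The minimizer is therefore $(u^*,0)$ with $\norm{u^*}_\infty\le a=4n$.

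At $u=-a\sigma$, \eqref{eq-delete} gives $G(u)=-a$. By \eqref{eq-uncovered},
\begin{equation}\label{eq-minvalue}
\min\Phi_\theta\le-a+\frac{na^2}{16n^2}=-3n.
\end{equation}
On the other hand, for all $(u,r)$ and all $i$,
\begin{equation}\label{eq-entry}
\Phi_\theta(u,r)\ge G(u)\ge\sigma_iu_i-n.
\end{equation}
At the minimizer, these two inequalities give $\sigma_iu_i^*\le-2n$.

\emph{Part (iv).} If $\sigma_iu_i\ge0$, then $\Phi_\theta(u,r)\ge-n$ by \eqref{eq-entry}. Comparison with \eqref{eq-minvalue} proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem-far} (Distant Lipschitz function)}\label{app-far}

Put $D=N+n$ and $m=8D$. Let $\chi_1,\dots,\chi_m$ be a system of $m$ bumps, and let $g=\sum_i\xi_i\chi_i$ with independent uniform signs $\xi_i$. Then $\norm g^2=m$.

The set $\cA+E$ is covered by at most $e^N$ subspaces of dimension at most $D$. Let $P$ be the orthogonal projection onto one of them. Then $\norm{Pg}^2=\xi^\top Q\xi$, where $Q_{il}=\ip{P\chi_i}{\chi_l}$. The matrix $Q$ is symmetric, has rank at most $D$, and has eigenvalues in $[0,1]$. Let $\zeta$ be an independent standard Gaussian vector in $\R^m$. Using $\cosh t\le e^{t^2/2}$,
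\[
\E\,e^{\xi^\top Q\xi/4}=\E\,e^{\ip{Q^{1/2}\zeta}{\xi}/\sqrt2}\le\E\,e^{\zeta^\top Q\zeta/4}=\det(\mathrm{Id}-Q/2)^{-1/2}\le2^{D/2}.
\]
Hence $\Prob(\norm{Pg}^2\ge3m/4)\le2^{D/2}e^{-3D/2}$. Since $e^N2^{D/2}e^{-3D/2}<1$, some choice of signs puts $g$ at distance at least $\sqrt m/2$ from all the subspaces. For this choice, let
\[
f_0=\frac{L\,g}{2Am^{1/2+1/d}}\qquad\text{and}\qquad\rho=\frac{L}{4Am^{1/d}}.
\]
Then $f_0\in B_{L/2}$ by \eqref{eq-bumps}, and $f_0$ is at distance at least $\rho$ from $\cA+E$.

For the last statement, let $f_0\in V_J$ depend only on the first coordinate and take the value $(-1)^iL2^{-J}/4$ at $i2^{-J}$. Then $f_0\in B_{L/2}$. On each interval of the coarser grid, this zigzag is symmetric about the midpoint and has mean zero, so it is orthogonal to affine functions there. Thus $f_0\perp V_{J-1}=\cA+E$, and we may take $\rho=\norm{f_0}=L2^{-J}/(4\sqrt3)\ge cLN^{-1/d}$. \qed

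\subsection{Proof of Lemma~\ref{lem-cuts} (Number of deep cuts)}\label{app-cuts}

We use two published inequalities.
\begin{itemize}
\item \emph{Gr\"unbaum's inequality}~\cite[Lemma 5.12]{LV}. Under a log-concave probability density, every closed halfspace containing the centroid has probability at least $1/e$.
\item \emph{\v Sid\'ak's inequality}~\cite{Sid}. If $(Y_1,\dots,Y_T)$ is a centred Gaussian vector, then $\Prob(|Y_t|\le\gamma\text{ for all }t)\ge\prod_t\Prob(|Y_t|\le\gamma)$.
\end{itemize}

Let $W_0=V_0$, and for $1\le j\le J$ let $W_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$. Write $w_j$ for the component of $w$ in $W_j$. By \eqref{eq-interp} and the bound on $\norm w_\infty$, we have $\norm{w_j}\le2dL2^{-j}$ for all $j$.

Let $\ell\ge0$ be the least integer with $2^{\ell(d+2)}\ge L^2/\gamma^2$. Let $\pi$ be the centred Gaussian measure on $V_J$ whose covariance $\Sigma$ acts on $W_j$ as multiplication by $s_j^2$, where
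\[
s_j=\tfrac\gamma2\max\{1,4^{\ell-j}\}.
\]
The rule is as follows. Set $Z_0=V_J$, let $z_t$ be the centroid of $\pi$ restricted to $Z_{t-1}$, and put
\[
Z_t=\{z\in Z_{t-1}\mid\ip{v_t}{z-z_t}\le0\}.
\]
By Gr\"unbaum's inequality, every $Z_t$ has positive measure and $\pi(Z_T)\le(1-1/e)^T$.

The margin assumption implies $w+S\subset Z_T$, where $S=\{z\in V_J\mid|\ip{v_t}z|\le\gamma\text{ for all }t\le T\}$. Put
\[
b_1=\sum_j\frac{\norm{w_j}^2}{2s_j^2}\qquad\text{and}\qquad b_2=\sum_j\dim W_j\,\log\frac{2s_j}\gamma.
\]
Because $S=-S$,
\[
\pi(w+S)=e^{-b_1}\int_S\cosh\ip{\Sigma^{-1}w}z\,d\pi(z)\ge e^{-b_1}\pi(S).
\]
Since $s_j\ge\gamma/2$, the density of $\pi$ is everywhere at least $e^{-b_2}$ times that of the centred isotropic Gaussian with standard deviation $\gamma/2$. By \v Sid\'ak's inequality, the latter gives $S$ probability at least $0.95^T$. Therefore
\[
e^{-b_1-b_2}\,0.95^T\le(1-1/e)^T.
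\]
As $0.95/(1-1/e)>3/2$, we obtain $T\le(b_1+b_2)/\log(3/2)$. Finally,
\[
b_1\le\frac{CL^2}{\gamma^2}\,4^{-\ell}\sum_j4^{-|j-\ell|}\le C2^{\ell d}
\qquad\text{and}\qquad
b_2\le C\sum_{j<\ell}2^{jd}(\ell-j)\le C2^{\ell d}.
\]
The choice of $\ell$ gives $2^{\ell d}\le C(1+L/\gamma)^{2d/(d+2)}$. \qed

\subsection{Proof of Theorem~\ref{thm-single} (Single-scale gap)}\label{app-single}

Write $F=\cL|_{V_J}$ and $w=\Pi_Jf^*$, so that $w\in V_J\cap B_{\sqrt dL}$. The algorithm works in phases. A phase receives a point $x$ and a number $\Delta\le\beta L^2$ with $F(x)-F(w)\le\Delta$, and halves this bound.

\emph{One phase.} Set
\[
\tau=\Big(\frac{\Delta}{\beta L^2}\Big)^{d/(2d+2)}\le1
\qquad\text{and}\qquad
\gamma=\sqrt{\frac{\Delta}{2\beta\tau}}.
\]
Then $L^2/\gamma^2=2\tau^{-(d+2)/d}$, so the bound in Lemma~\ref{lem-cuts} is at most $C_1/\tau$ for a constant $C_1$. Start the rule of that lemma afresh, and let $z$ denote its current point. Repeat the following step $\lceil(2+C_1)/\tau\rceil$ times.
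\begin{enumerate}
\item Compute $y=(1-\tau)x+\tau z$, $g=\nabla F(y)$, and $x^+=y-g/\beta$. If $g=0$, return $y$, which minimizes $F$.
\item If $F(x^+)\le F(x)-\tau\Delta/4$, replace $x$ by $x^+$ (a \emph{descent}). Otherwise supply $g/\norm g$ to the rule and update $z$ (a \emph{cut}).
\end{enumerate}

Suppose that $F(x)-F(w)>\Delta/2$ at the end of the phase. Since $F(x)$ never increases, this inequality holds throughout, and there are fewer than $2/\tau$ descents. At a cut, smoothness gives
\[
F(y)\ge F(x^+)+\frac{\norm g^2}{2\beta}>F(x)-\frac{\tau\Delta}4+\frac{\norm g^2}{2\beta}.
\]
The identity $\tau(z-w)=(1-\tau)(y-x)+\tau(y-w)$ and convexity then give
\begin{align*}
\tau\ip g{z-w}&\ge F(y)-F(x)+\tau\big(F(x)-F(w)\big)\\
&\ge\frac{\norm g^2}{2\beta}+\frac{\tau\Delta}4\ \ge\ \norm g\sqrt{\frac{\tau\Delta}{2\beta}}\ =\ \tau\gamma\norm g.
\end{align*}
Every cut thus has margin $\gamma$, and there are at most $C_1/\tau$ cuts. The phase would then have fewer than $(2+C_1)/\tau$ steps, a contradiction. Hence it ends with $F(x)-F(w)\le\Delta/2$, after at most $C/\tau$ evaluations.

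\emph{All phases.} Start from $x=0$ and $\Delta=\beta L^2$. This is valid because $F(0)-F(w)\le\cL(0)-\cL^*\le\beta L^2/2$. After $t$ phases the gap is at most $2^{-t}\beta L^2$, and the number of evaluations is at most
\[
C\sum_{i<t}2^{id/(2d+2)}\le C_2\,2^{td/(2d+2)}.
\]
Run the largest number $t\ge0$ of phases that fits in the budget $k$. Then $C_22^{(t+1)d/(2d+2)}>k$, so $2^{-t}\le Ck^{-2-2/d}$. \qed

\end{document}
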